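\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\title[Given Number of Clusters or Cluster Sizes]{Correlation Clustering with a Given Number of Clusters or Given Cluster Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\spl}{split}
\DeclareMathOperator{\join}{join}
\DeclareMathOperator{\bal}{bal}
\DeclareMathOperator{\sep}{sep}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\pcase}[2]{\smallskip\noindent\textbf{Case #1:} \textit{#2}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
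\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{abstract}
We study correlation clustering on complete graphs when at most $k$ clusters may be used and $k$ is part of the input. The best guarantee so far is $1+2\alpha+\epsilon$, where $\alpha\geq 1$ is an approximation ratio for the unconstrained problem. We give a deterministic polynomial-time $(5/2+\epsilon)$-approximation. The same ratio holds when the number of clusters must be exactly $k$, when the cluster sizes have both lower and upper bounds, and when the whole list of cluster sizes is prescribed.
\end{abstract}
\maketitle

\section{Introduction}
In correlation clustering, as formulated by Bansal, Blum, and Chawla~\cite{BBC}, every pair among $n$ objects is labeled \emph{positive} or \emph{negative}. A partition of the objects errs on a positive pair that it separates and on a negative pair that it keeps together. Its \emph{cost} is the number of errors. Minimizing the cost amounts to learning an equivalence relation from pairwise labels, with no assumption on the noise.

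Often the learner knows something about the shape of the answer. There may be at most $k$ classes, or exactly $k$. Each class may need a minimum number of members, or the classes may have to be of equal size. The best studied of these variants is \emph{correlation $k$-clustering}, which allows at most $k$ clusters. The most rigid one prescribes every cluster size, and asks for the edit distance between a graph and a given disjoint union of cliques.

These problems are computationally hard. Shamir, Sharan, and Tsur~\cite{SST} proved NP-hardness for every fixed number $k\geq2$ of clusters. Charikar, Guruswami, and Wirth~\cite{CGW} proved that the unconstrained problem is APX-hard. Since that problem is the case $k=n$, correlation $k$-clustering is APX-hard when $k$ is part of the input.

For the unconstrained problem, the approximation ratio has fallen steadily. Rounding the metric linear program gave the ratios $4$~\cite{CGW}, $2.5$~\cite{ACN}, and $2.06$~\cite{CMSY}. Cohen-Addad, Lee, and Newman~\cite{CLN} went below $2$ using the Sherali--Adams hierarchy. The cluster LP then led to $1.485+\epsilon$~\cite{CCL} and $1.3865+\epsilon$~\cite{GS}.

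For correlation $k$-clustering with fixed $k$, Giotis and Guruswami~\cite{GG} found an approximation scheme, and Karpinski and Schudy~\cite{KS} found a faster one. Both running times are at least exponential in $k$. The first constant ratio for general $k$ was obtained only recently, by Derakhshan, Ghasemi, Rajaraman, Wasim, and Wilson~\cite{DGRWW}. They compute an $\alpha$-approximate unconstrained clustering and merge its clusters into $k$ groups, for a ratio of $1+2\alpha+\epsilon$. With the algorithm of~\cite{GS}, this is $3.773+\epsilon$.

Among constraints on sizes, upper bounds have received the most attention~\cite{PM,MCC}. They have the convenient property that splitting a cluster preserves feasibility. Lower bounds lack this property, and the guarantees we know of cover only restricted classes of instances~\cite{JDD}.

The guarantee $1+2\alpha+\epsilon$ would exceed $3$ even if the unconstrained problem could be solved exactly. This leaves the question of whether a ratio below $3$ is possible for general $k$, and whether it survives constraints that merging alone cannot satisfy. We answer both parts affirmatively.

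\section{Our Contributions}
A \emph{clustering} is a partition of the $n$ objects into nonempty clusters. We allow two kinds of constraint, each given as part of the input:
\begin{itemize}
\item A \emph{menu} consists of two sets $\cK,\cS\subseteq\{1,\dots,n\}$. A clustering is feasible if its number of clusters lies in $\cK$ and each cluster size lies in $\cS$.
\item A \emph{size list} is a multiset of positive integers with sum $n$. A clustering is feasible if its cluster sizes form exactly this multiset.
\end{itemize}
For every fixed $\epsilon>0$ and either kind of constraint, we find in deterministic polynomial time a feasible clustering whose cost is at most $5/2+\epsilon$ times the least cost of a feasible clustering (Theorem~\ref{thm:main}). Table~\ref{tab:ratios} lists the main special cases. As a by-product, the same algorithm has ratio $7/4+\epsilon$ when the only constraint is an upper bound on sizes.

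\begin{table}[ht]
\centering
\begin{tabular}{l|l|c}
Constraint & Earlier guarantee & This paper\\\hline
at most $k$ clusters & $1+2\alpha+\epsilon>3$ \cite{DGRWW} & $5/2+\epsilon$\\
exactly $k$ clusters & $\star$ & $5/2+\epsilon$\\
lower and upper size bounds & $\star$ & $5/2+\epsilon$\\
prescribed cluster sizes & $\star$ & $5/2+\epsilon$
\end{tabular}
\vspace{0.1in}
\caption{Ratios when all parameters are part of the input. A star means that we know of no earlier constant ratio on general instances.}
\label{tab:ratios}
\end{table}

The algorithm has two stages. The first stage ignores the constraint and produces a polynomially long list of \emph{coarse} clusterings. Every clustering $\cF$ is nearly a refinement of some member $\cD$ of the list: the number of positive pairs that $\cF$ keeps together and $\cD$ separates is at most about $\frac34\cost(\cF)$. We obtain a factor below $1$ by letting $\cD$ keep together up to $O(1/\epsilon)\cost(\cF)$ pairs that $\cF$ separates. Thus $\cD$ may itself be a poor solution.

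The second stage cuts the clusters of $\cD$ into parts and packs the parts into a feasible clustering. This can be done almost optimally, so the excess pairs of $\cD$ cost almost nothing. Each positive pair lost in the first stage costs two errors: the pair is separated, and a negative pair may take its place. The resulting ratio is $1+2\cdot\frac34+\epsilon$.

We do not determine the best possible ratio. Also, the exponent of the running time grows quickly with $1/\epsilon$, so the algorithm is not a practical one.

\section{A Pivoting Algorithm for Coarse Clusterings}\label{sec:coarse}
Let $V$ be the set of $n$ objects, which we call vertices, and let $E$ be the set of positive pairs. For a clustering $\cC$, let $P(\cC)$ be the set of pairs of distinct vertices that lie in a common cluster. Then
\begin{equation}\label{eq:cost}
\cost(\cC)=|E|+|P(\cC)|-2|E\cap P(\cC)|.
\end{equation}
For two clusterings $\cD$ and $\cF$, put
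\begin{gather*}
\spl(\cD,\cF)=|P(\cD)\setminus P(\cF)|,\qquad
\join(\cD,\cF)=|P(\cF)\setminus P(\cD)|,\\
\loss(\cD,\cF)=|(E\cap P(\cF))\setminus P(\cD)|.
\end{gather*}
In this section, $\delta>0$ is a constant such that $1/\delta$ is an integer.

We first construct a coarse clustering for a known fractional clustering, and then use the ellipsoid method to handle all integral clusterings at once. The rounding removes balls around pivots, as in~\cite{CGW}. The analysis by triples comes from~\cite{ACN,CMSY} and the deterministic choice of pivot from~\cite{VZW}. The use of a variance inequality at the pivot, to let some triples pay for others, follows Cao et al.~\cite{CCL}; see also~\cite{CLN}.

\begin{figure}[ht]
\[
\begin{aligned}
&0\leq y_{uv}\leq 1 &&\text{(all pairs $uv$)}\\
&y_{uv}+y_{uw}-y_{vw}\leq 1 &&\text{(all $u,v,w\in V$)}\\
&\sum_{v,w\in N}y_{\varphi(v,w)}\geq(2j+1)\sum_{v\in N}y_{uv}-j(j+1)
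 &&\text{(all $u,N,j,\varphi$)}
\end{aligned}
\]
\caption{The system $Q$. In the last line, $u\in V$, $N\subseteq V\setminus\{u\}$, $j\in\{0,\dots,n\}$, and $\varphi$ selects $\varphi(v,w)\in\{uv,uw,vw\}$ for each $(v,w)\in N^2$.}
\label{fig:Q}
\end{figure}

The system $Q$ in Figure~\ref{fig:Q} has one variable for each unordered pair of distinct vertices, and $y_{uv}=1$ means that $u$ and $v$ are together. We treat each loop $vv$ as positive, with the constant value $y_{vv}=1$. A sum over $v,w\in N$ ranges over ordered pairs and includes $v=w$. We call the last two lines of $Q$ the \emph{triangle} and \emph{counting} inequalities. Let $y^{\cF}$ be the indicator vector of $P(\cF)$.

\begin{observation}\label{obs:count}
For every clustering $\cF$, the vector $y^{\cF}$ satisfies $Q$. If a vector $y$ with entries in $[0,1]$ violates
\begin{equation}\label{eq:variance}
\sum_{v,w\in N}\min\{y_{uv},y_{uw},y_{vw}\}\geq\Bigl(\sum_{v\in N}y_{uv}\Bigr)^2
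\end{equation}
for given $u$ and $N$, then a counting inequality violated by $y$ can be found in polynomial time.
\end{observation}
\begin{proof}
Put $m=\sum_{v\in N}y_{uv}$, and note that
\[ m^2-\bigl[(2j+1)m-j(j+1)\bigr]=(m-j)(m-j-1). \]
If $y=y^{\cF}$, then $m$ is an integer and this product is nonnegative. Moreover, exactly $m$ members of $N$ lie in the cluster of $u$, so the left side of the counting inequality is at least $m^2$. The other inequalities of $Q$ are clear. If $y$ violates~\eqref{eq:variance}, let $\varphi$ select the minimum and take $j=\lfloor m\rfloor$, which makes the product nonpositive.
\end{proof}

The \emph{fractional cost} of a pair $e$ is $\ell_e=1-y_e$ if $e$ is positive and $\ell_e=y_e$ if $e$ is negative. Write $\ell(y)=\sum_e\ell_e$ and
\[ \Phi_{\cD}(y)=\sum_{e\in E\setminus P(\cD)}y_e+\delta\sum_{e\in P(\cD)}(1-y_e). \]
Thus $\ell(y^{\cF})=\cost(\cF)$ and $\Phi_{\cD}(y^{\cF})=\loss(\cD,\cF)+\delta\spl(\cD,\cF)$.

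Call a pair \emph{light} if it is positive and $y_e\leq3/4$. The rounding function is
\[
f_e=\begin{cases}
\min\{y_e,\tfrac34\}&\text{if $e$ is positive},\\[2pt]
\min\bigl\{\max\{y_e-\tfrac1{24},0\},\tfrac34\bigr\}&\text{if $e$ is negative}.
\end{cases}
\]
For $u\in R\subseteq V$ and $\tau\in(0,3/4]$, let $T(u,\tau)=\{v\in R: f_{uv}\geq\tau\}$. This set contains $u$. The \emph{balance} of a set $T\subseteq R$ is
\[
\bal_R(T)=\Bigl(\frac34+72\delta\Bigr)\sum_{e\cap T\neq\emptyset}\ell_e
-\sum_{e\in E,\ |e\cap T|=1}y_e-\delta\sum_{e\subseteq T}(1-y_e),
\]
where each sum ranges over pairs $e\subseteq R$.

\begin{algorithm}
\caption{Round $y$ to a coarse clustering, or find a violated inequality.}
\label{alg:coarse}
\begin{algorithmic}
\STATE{$R\gets V$ and $\cD\gets\emptyset$.}
\WHILE{$R\neq\emptyset$}
\STATE{For each $u\in R$, put $N_u=\{v\in R: uv\text{ is light}\}$.}
\IF{\eqref{eq:variance} fails for some $u\in R$ and $N=N_u$}
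\STATE{Return a violated counting inequality.}
\ENDIF
\STATE{Among the sets $T(u,\tau)$, choose a set $T$ of largest balance.}
\STATE{Add $T$ to $\cD$ and remove its vertices from $R$.}
\ENDWHILE
\STATE{Return $\cD$.}
\end{algorithmic}
\end{algorithm}

There are at most $n^2$ distinct sets $T(u,\tau)$ in each iteration, so Algorithm~\ref{alg:coarse} runs in polynomial time.

To analyze it, take a triple of vertices, with repetitions allowed. Number its three pairs $1,2,3$, and for each $i$ let $j,k$ denote the other two indices. Define
\begin{align*}
\Lambda&=\sum_i\ell_i\max\{f_j,f_k\},&
\Gamma&=\sum_{i\text{ positive}}y_i\,|f_j-f_k|,\\
\Xi&=\sum_i(1-y_i)\min\{f_j,f_k\},&
\Theta&=\sum_{i:\ j,k\text{ light}}\bigl(\min\{y_1,y_2,y_3\}-y_jy_k\bigr).
\end{align*}

\begin{lemma}\label{lem:triple}
If $y_1,y_2,y_3\in[0,1]$ and $y_j+y_k-y_i\leq1$ for each $i$, then
\[ \Xi\leq72\Lambda\qquad\text{and}\qquad \Gamma+\tfrac23\Theta\leq\tfrac34\Lambda. \]
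\end{lemma}
\begin{proof}
For the first inequality, fix $i$ and let $m=\min\{f_j,f_k\}$. We have $\Lambda\geq(\ell_j+\ell_k)m$. If $j$ and $k$ are both positive, then $1-y_i\leq\ell_j+\ell_k$. If one of them is negative and $m>0$, then its fractional cost exceeds $1/24$. In either case $(1-y_i)m\leq24\Lambda$. Now sum over $i$.

For the second inequality, let $G=\frac34\Lambda-\Gamma-\frac23\Theta$. We write $a,b,c$ for the $y$-values of the three pairs and $A,B,C$ for their respective $f$-values. If all three pairs are negative, then $G=\frac34\Lambda\geq0$.

\pcase{1}{Exactly one pair is positive.}
Let the positive pair have value $a$, and let $b\geq c$. Here $\Theta=0$ and $\Gamma\leq aB$. We may assume that $B>0$, so that $B\leq b-\frac1{24}$. Then
\[
G\geq\tfrac34\bigl[(1-a)B+(b+c)A\bigr]-aB
\geq\tfrac34A\bigl(c+\tfrac1{24}\bigr)-B\bigl(\tfrac74a-\tfrac34-\tfrac34A\bigr).
\]
If $a\leq\frac34$, the last parenthesis equals $a-\frac34\leq0$, and we are done. Otherwise $A=\frac34$, and it equals $\frac74(a-\frac34)\in(0,\frac7{16}]$. The triangle inequality gives $B\leq\frac{23}{24}-a+c$. Hence
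\[
G\geq\tfrac9{16}\bigl(c+\tfrac1{24}\bigr)-\tfrac7{16}c-\tfrac74\bigl(a-\tfrac34\bigr)\bigl(\tfrac{23}{24}-a\bigr)
\geq\tfrac3{128}-\tfrac74\bigl(\tfrac5{48}\bigr)^2>0.
\]

\pcase{2}{Exactly two pairs are positive.}
Let their values be $a\geq b$. Then
\begin{align*}
G={}&\tfrac34\bigl[(1-a)\max\{B,C\}+(1-b)\max\{A,C\}+cA\bigr]\\
&-a|B-C|-b|A-C|-\tfrac23\Theta,
\end{align*}
where $\Theta=\min\{b,c\}-ab$ if $a\leq\frac34$, and $\Theta=0$ otherwise.

\step{Suppose that $C>B$.}
Then $b=B<C\leq c$, so $\frac23\Theta\leq\frac23b(1-a)\leq\frac34(1-a)C$. With $M=\max\{A,C\}$, we have $|A-C|\leq M-b$, and therefore
\[ G\geq\tfrac34\bigl[(1-b)M+CA\bigr]-a(C-b)-b(M-b). \]
If $a>\frac34$, then $A=M=\frac34$ and the first term is at least $\frac9{16}$. Since $C-b\leq c-b\leq1-a$, each of the two subtracted terms is at most $\frac14$. If $a\leq\frac34$, then $A=a\geq b$ and $aC\leq\frac34M$, so
\[ G\geq M\bigl(\tfrac9{16}-\tfrac74b\bigr)+2b^2\geq M\bigl(2b^2-\tfrac74b+\tfrac9{16}\bigr)\geq0. \]
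The last quadratic has negative discriminant.

\step{Suppose that $C\leq B$ and $b>\frac34$.}
Then $A=B=\frac34$ and $c\geq a+b-1>\frac12$, so
\[ G=\tfrac9{16}(2-a-b+c)-(a+b)\bigl(\tfrac34-C\bigr)\geq\tfrac9{16}-(1+c)\bigl(\tfrac34-C\bigr). \]
The subtracted term is at most $\frac74\cdot\frac7{24}$ if $c\leq\frac34$, and at most $2\cdot\frac1{24}$ otherwise. Both are less than $\frac9{16}$.

\step{Suppose that $C\leq B$ and $b\leq\frac34$.}
Put $q=\min\{b,c\}$. Then $a+b-1\leq q\leq b$ and $C\geq q-\frac1{24}$, so
\begin{equation}\label{eq:ppm}
G\geq\tfrac34\bigl[(1-a)b+(1-b+q)A\bigr]-a(b-q)-b(A-q)-\tfrac{a+b}{24}-\tfrac23\Theta.
\end{equation}
First let $a\leq\frac34$, and put $s=a+b$. The right side of~\eqref{eq:ppm} equals
\[
\tfrac{17}{24}(s-4ab)+q\bigl(\tfrac74a+b-\tfrac23\bigr)
\geq\tfrac{17}{24}s(1-s)+q\bigl(\tfrac{11}8s-\tfrac23\bigr).
\]
For $s\geq1$, the last expression is nonnegative because $q\geq s-1$ and $\frac{11}8s-\frac23\geq\frac{17}{24}s$. For $s<1$, it is linear in $q\in[0,s/2]$, with the nonnegative endpoint values $\frac{17}{24}s(1-s)$ and $s(18-s)/48$.

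Now let $a>\frac34$, and put $d=b-q\leq1-a<\frac14$. With $A=\frac34$ and $\Theta=0$, the right side of~\eqref{eq:ppm} decreases in $a$. Substituting $a=1-d$ gives
\[ G\geq b^2-\tfrac14bd+d^2-\tfrac{19}{24}b-\tfrac{73}{48}d+\tfrac{25}{48}. \]
This decreases in $d$ on $[0,\frac14]$. At $d=\frac14$ it equals $b^2-\frac{41}{48}b+\frac{13}{64}$, which has negative discriminant.

\pcase{3}{All three pairs are positive.}
Let $a\geq b\geq c$. Then
\[ G=\tfrac34\bigl[(1-a)B+(2-b-c)A\bigr]-a(B-C)-b(A-C)-c(A-B)-\tfrac23\Theta. \]
If no pair is light, then $\Gamma=\Theta=0$ and $G\geq0$.

\step{One light pair.}
Here $A=B=\frac34$, $C=c$, and $\Theta=0$. Using $a+b\leq1+c$,
\[ G\geq\tfrac98(1-c)-(1+c)\bigl(\tfrac34-c\bigr)=c^2-\tfrac78c+\tfrac38>0. \]

\step{Two light pairs.}
Here $A=\frac34$, $B=b$, $C=c$, and $\Theta=c-bc$. Put $d=b-c\leq1-a<\frac14$. Since $G$ is nonincreasing in $a$, we may substitute $a=1-d$ to obtain
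\begin{align*}
48G&\geq128c^2+164cd+84d^2-158c-111d+54\\
&=2(8c+5d-5)^2+4cd+34d^2+2c+(4-11d)>0.
\end{align*}

\step{Three light pairs.}
Here
\[ G=\tfrac34(2a+b-2ab-ac)-2b(a-c)+\tfrac23(ab+ac+bc-3c). \]
The numbers $p=a-b$, $d=b-c$, $r=1+c-a-b$, and $3-4a$ are nonnegative. Expanding shows that
\[ 12G=(3-4a)(6p+6d+c)+(24p^2-7pc+c^2)+d(23p+8d+9r). \]
The middle term is a positive definite quadratic form, so $G\geq0$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $y$ have entries in $[0,1]$ and satisfy the triangle inequalities. If Algorithm~\ref{alg:coarse} returns a clustering $\cD$, then $\Phi_{\cD}(y)\leq(\frac34+72\delta)\,\ell(y)$.
\end{lemma}
\begin{proof}
A pair contributes to a balance only in the iteration that first removes one of its vertices. Hence the balances of the chosen sets sum to $(\frac34+72\delta)\ell(y)-\Phi_{\cD}(y)$. It suffices to show that every iteration has a candidate of nonnegative balance.

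Fix $u,v,w\in R$. The sets of thresholds $\tau$ for which $T(u,\tau)$ contains at least one, exactly one, and both of $v,w$ have respective lengths $\max\{f_{uv},f_{uw}\}$, $|f_{uv}-f_{uw}|$, and $\min\{f_{uv},f_{uw}\}$. A sum over pairs is half the sum over ordered pairs, and loops contribute zero to the balance. Symmetrizing over the position of the pivot gives
\[
\sum_{u\in R}\int_0^{3/4}\bal_R(T(u,\tau))\,d\tau
=\frac16\sum_{(u,v,w)\in R^3}\Bigl[\bigl(\tfrac34+72\delta\bigr)\Lambda-\Gamma-\delta\Xi\Bigr].
\]
By Lemma~\ref{lem:triple}, this is at least
\[
\frac19\sum_{(u,v,w)\in R^3}\Theta
=\frac13\sum_{u\in R}\ \sum_{v,w\in N_u}\bigl(\min\{y_{uv},y_{uw},y_{vw}\}-y_{uv}y_{uw}\bigr).
\]
Each inner sum is nonnegative, because the algorithm has checked~\eqref{eq:variance}.
\end{proof}

To pass from one known vector to all clusterings, we use the rounding procedure as a separation oracle, in the manner of Carr and Vempala~\cite{CV}. We need the following form of the ellipsoid method~\cite[Chapter~6]{GLS}. Suppose that a polyhedron is defined by rational inequalities whose encoding lengths obey a known bound, and that an oracle returns a violated one for any rational point outside it. Then emptiness can be decided deterministically, in oracle time polynomial in the dimension and that bound.

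\begin{theorem}\label{thm:list}
In polynomial time, one can compute a list $\cL$ of clusterings with the following property. For every clustering $\cF$ of $V$, some $\cD\in\cL$ satisfies
\[ \loss(\cD,\cF)+\delta\spl(\cD,\cF)\leq\bigl(\tfrac34+72\delta\bigr)\cost(\cF). \]
\end{theorem}
\begin{proof}
For each integer $0\leq\beta\leq\binom n2$, extend $Q$ by the inequality $\ell(y)\leq\beta$ and by the inequalities
\begin{equation}\label{eq:cut}
\Phi_{\cD}(y)\geq\bigl(\tfrac34+72\delta\bigr)\beta+\tfrac\delta4\qquad\text{for all clusterings }\cD.
\end{equation}
All these inequalities have polynomial encoding length.

For any rational $y$, we can find a violated inequality in polynomial time. First check the bounds on the entries, the triangle inequalities, and $\ell(y)\leq\beta$. If these hold, run Algorithm~\ref{alg:coarse}. It returns either a violated counting inequality or, by Lemma~\ref{lem:round}, a clustering for which~\eqref{eq:cut} fails.

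The ellipsoid method therefore reports emptiness after polynomially many oracle calls. The inequalities returned in these calls are already inconsistent, since the same run is a valid run on the polyhedron that they define. Let $\cL$ contain all clusterings returned by the oracle, over all $\beta$.

Given $\cF$, consider the run with $\beta=\cost(\cF)$. The vector $y^{\cF}$ satisfies $Q$ and $\ell(y^{\cF})\leq\beta$, so it violates~\eqref{eq:cut} for some $\cD\in\cL$. At $y^{\cF}$, both sides of~\eqref{eq:cut} are integer multiples of $\delta/4$. Hence $\Phi_{\cD}(y^{\cF})\leq(\frac34+72\delta)\beta$.
\end{proof}

\section{A Cutting and Packing Algorithm}\label{sec:pack}
We now turn a coarse clustering $\cD$ into a feasible one. The clusters of $\cD$ are called \emph{pieces}, and $e(Z)$ denotes the number of positive pairs inside a set $Z$.

\begin{assumption}\label{asu}
Feasibility is given by a menu $(\cK,\cS)$ or by a size list, and a feasible clustering exists. The constant $\eta\leq1/4$ is a power of $1/2$.
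\end{assumption}

We first cut a single piece into parts of given sizes. Like the scheme of Giotis and Guruswami~\cite{GG}, the procedure uses an additive approximation when that is accurate enough, and a direct rule otherwise. For the additive approximation we use the weak regularity lemma of Frieze and Kannan~\cite{FK}, in its deterministic form~\cite{DKMRS}. For fixed $\zeta>0$ and any graph on a set $X$, it gives in polynomial time a partition $X_1,\dots,X_m$ of $X$, with $m$ bounded in terms of $\zeta$, and numbers $d_{ij}$ such that
\begin{equation}\label{eq:FK}
\Bigl|e(Z)-\frac12\sum_{i,j}d_{ij}\,|Z\cap X_i|\,|Z\cap X_j|\Bigr|\leq\zeta|X|^2
\qquad\text{for all }Z\subseteq X.
\end{equation}
For a list $\zz=(z_1,\dots,z_r)$ of positive integers with sum at most $|X|$, put
\[ \sep(X,\zz)=\binom{|X|}2-\sum_{i}\binom{z_i}2. \]

\begin{lemma}\label{lem:cut}
Given $X$ and such a list $\zz$ with $r\leq4/\eta$, one can find in polynomial time disjoint sets $Z_1,\dots,Z_r\subseteq X$ of sizes $z_1,\dots,z_r$ for which $\sum_ie(Z_i)$ is within $2\eta\sep(X,\zz)$ of its maximum.
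\end{lemma}
\begin{proof}
Assume that $r\geq1$ and that $z_1$ is the largest size. Put $s=|X|$ and $t=s-z_1$. Each vertex fails to share a part with at least $t$ others, so $\sep(X,\zz)\geq st/2$.

Suppose that $t\leq\eta s$. Let $\deg(v)$ count the positive neighbors of $v$ in $X$. For every choice of parts, $\sum_ie(Z_i)$ exceeds $e(X)-\sum_{v\in X\setminus Z_1}\deg(v)$ by an amount between $0$ and $2e(X\setminus Z_1)\leq t^2$. Let $Z_1$ consist of $z_1$ vertices of largest degree, and choose the other parts arbitrarily. The error is at most $t^2\leq\eta st\leq2\eta\sep(X,\zz)$.

Suppose that $t>\eta s$. Apply~\eqref{eq:FK} with $\zeta=\eta^3/8$. There are polynomially many possible tables $(|Z_i\cap X_j|)_{i,j}$. Construct one choice of parts for each table, and keep the best. The error is at most $2r\zeta s^2\leq\eta^2s^2\leq2\eta\sep(X,\zz)$.
\end{proof}

Write $\hat e(X,\zz)$ for the value of $\sum_ie(Z_i)$ obtained in Lemma~\ref{lem:cut}.

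It remains to choose the part sizes and pack the parts. We round sizes and sweep through the scales by dynamic programming, as Hochbaum and Shmoys do for scheduling~\cite{HS}. Rounding is too expensive for a piece that almost coincides with a cluster of the optimal solution, so we keep exact sizes for those pieces.

Call a positive integer \emph{round} if all but its leading $2\log_2(1/\eta)+1$ binary digits are zero. Rounding a positive integer $z$ down to a round number decreases it by at most $\eta^2z$. Each interval $[x,2x]$ contains $O(\eta^{-2})$ round numbers.

For $\sigma\in(1/2,1]$, the intervals $[\sigma2^i,\sigma2^{i+1})$ partition $\{1,\dots,n\}$ into \emph{windows}. As $\sigma$ varies, each integer changes window at most once, so there are at most $n+1$ such partitions. A \emph{pattern} for a window with least element $w$ is a possibly empty multiset of round numbers, each greater than $\eta w/2$, with sum at most $2w$. A pattern has at most $4/\eta$ members, and the number of patterns for a window is bounded in terms of $\eta$.

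A \emph{plan} for $\cD$ consists of the following data:
\begin{itemize}
\item A partition into windows, and a collection of \emph{slots} whose sizes form a feasible list of cluster sizes. A piece or slot belongs to the window containing its size.
\item A matching between some pieces and some slots, with partners in the same window. A piece $X$ matched to a slot of size $s$ receives the one-element list $\zz_X=(\min\{|X|,s\})$.
\item For each unmatched piece and each unmatched slot, a pattern for its window whose sum is at most its size. The pattern of a piece $X$ is its list $\zz_X$.
\end{itemize}
We require each round number to occur equally often in the patterns of pieces and in the patterns of slots. The \emph{value} of the plan is
\[ |E|+\sum_{\text{slots}}\binom s2-2\sum_{X\in\cD}\hat e(X,\zz_X), \]
where $s$ denotes the size of the slot.

\begin{algorithm}
\caption{Turn a coarse clustering $\cD$ into a feasible clustering.}
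\label{alg:pack}
\begin{algorithmic}
\STATE{Find a plan for $\cD$ of minimum value.}
\STATE{Cut parts of sizes $\zz_X$ from each piece $X$, using Lemma~\ref{lem:cut}.}
\STATE{Put the part of each matched piece into its partner slot.}
\STATE{Distribute the other parts among the unmatched slots according to their patterns.}
\STATE{Fill the slots arbitrarily with the remaining vertices, and return them as clusters.}
\end{algorithmic}
\end{algorithm}

The slot sizes sum to $n$, so Algorithm~\ref{alg:pack} fills every slot exactly and returns a feasible clustering. By~\eqref{eq:cost}, its cost is at most the value of the plan.

\begin{lemma}\label{lem:dp}
A plan of minimum value can be found in polynomial time.
\end{lemma}
\begin{proof}
Try every partition into windows. The \emph{profile} of a window records its number of slots, their total size, and, for each pattern, the numbers of unmatched pieces and of unmatched slots that use it. A profile is a constant number of integers between $0$ and $n$. We first compute, for each window and profile, the least possible contribution of that window to the value.

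For a size list, the slots are known, and this is a minimum-weight perfect matching problem. On the left are the pieces of the window, together with a token for each use of a pattern by a slot. On the right are the slots of the window, together with a token for each use of a pattern by a piece. A piece $X$ is adjacent to every slot and to every right token whose pattern fits in $X$. Such an edge has weight $-2\hat e(X,\zz)$, where $\zz$ is the resulting list. A left token is adjacent, with weight $0$, to every slot in which its pattern fits. The terms $\binom s2$ are constant.

For a menu, use dynamic programming with the partial profile as the state. Go through the pieces of the window, giving each either a pattern or a new partner slot. Then add unmatched slots one at a time, choosing a size and a pattern for each. All slot sizes are taken from the members of $\cS$ in the window. Each step has polynomially many options.

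Finally, combine the windows in increasing order by a second dynamic program. Its state holds the number and total size of the slots so far. It also holds the \emph{surplus} of each round number: its occurrences in patterns of pieces minus its occurrences in patterns of slots. On reaching a window with least element $w$, we require zero surplus for all numbers at most $\eta w/2$, as they cannot occur again. Numbers above $2w$ have not yet occurred. Thus only a constant number of surpluses need to be stored, each between $-n$ and $n$. At the end we require that all surpluses vanish, that the total size be $n$, and, for a menu, that the number of slots lie in $\cK$.
\end{proof}

\begin{lemma}\label{lem:plan}
For every feasible clustering $\cF$, there is a plan for $\cD$ of value at most
\[ \cost(\cF)+2\loss(\cD,\cF)+12\eta\bigl(\spl(\cD,\cF)+\join(\cD,\cF)\bigr). \]
\end{lemma}
\begin{proof}
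Put $\Delta=\spl(\cD,\cF)+\join(\cD,\cF)$, and create one slot for each cluster of $\cF$. A \emph{cell} is a nonempty set $Z=X\cap Y$ with $X\in\cD$ and $Y\in\cF$. By~\eqref{eq:cost},
\begin{equation}\label{eq:cells}
|E|+|P(\cF)|-2\sum_Ze(Z)=\cost(\cF)+2\loss(\cD,\cF).
\end{equation}
For a cell $Z=X\cap Y$, write $z=|Z|$, $\mu=\max\{|X|,|Y|\}$, and $\omega(Z)=z(\mu-z)$. Then
\[ \sum_Z\omega(Z)\leq\sum_Z z\bigl((|X|-z)+(|Y|-z)\bigr)=2\Delta. \]

Choose the windows at random, with $\log_2\sigma$ uniform on $(-1,0]$. We modify each cell $Z$ so that the expected number of pairs removed from it is at most $\eta\,\omega(Z)$.

\pcase{1}{$z\leq\eta\mu$.}
Discard the cell. Since $\mu-z\geq\mu/2$, this removes at most $z^2/2\leq\eta\,\omega(Z)$ pairs.

\pcase{2}{$\eta\mu<z<(1-\eta)\mu$.}
Delete vertices from the cell until its size is round. Since $\mu-z>\eta z$, this removes at most $\eta^2z^2\leq\eta\,\omega(Z)$ pairs.

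\pcase{3}{$z\geq(1-\eta)\mu$.}
Every other cell in $X$ has size at most $\eta|X|$ and is discarded, and likewise for $Y$. If $X$ and $Y$ belong to the same window, match them, and enlarge $Z$ inside $X$ to size $\min\{|X|,|Y|\}$. This removes no pair. Otherwise, trim $Z$ as in Case~2. Since $|X|,|Y|\in[z,\mu]$, this happens with probability at most $\log_2(\mu/z)\leq2(\mu-z)/z$. The expected number of pairs removed is at most $2\eta^2\omega(Z)\leq\eta\,\omega(Z)$.

\smallskip
Fix windows for which at most $2\eta\Delta$ pairs are removed in total. A trimmed cell has a round size greater than $\eta\mu/2$, and both its piece and its cluster are unmatched. The sizes of the trimmed cells therefore give patterns for all unmatched pieces and slots, and each such cell is counted once on either side. This defines a plan.

The modified cells in a piece $X$ are disjoint and have sizes $\zz_X$. Over all pieces, they contain at least $\sum_Ze(Z)-2\eta\Delta$ positive pairs, and
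\[ \sum_{X\in\cD}\sep(X,\zz_X)\leq\spl(\cD,\cF)+2\eta\Delta\leq2\Delta. \]
Lemma~\ref{lem:cut} now gives $\sum_X\hat e(X,\zz_X)\geq\sum_Ze(Z)-6\eta\Delta$. The claim follows from~\eqref{eq:cells}.
\end{proof}

\begin{theorem}\label{thm:main}
For every fixed $\epsilon>0$, there is a deterministic polynomial-time $(5/2+\epsilon)$-approximation algorithm for correlation clustering under any satisfiable menu or size list. In particular, this holds for correlation $k$-clustering with $k$ part of the input. For menus under which splitting a cluster preserves feasibility, the ratio is $7/4+\epsilon$.
\end{theorem}
\begin{proof}
Choose $\delta\leq\min\{\epsilon/146,1/288\}$ with $1/\delta$ an integer, and choose $\eta\leq\delta/12$ as in Assumption~\ref{asu}. Compute the list $\cL$ of Theorem~\ref{thm:list}, run Algorithm~\ref{alg:pack} on each of its members, and return the cheapest result $\cC$. By Lemmas~\ref{lem:cut} and~\ref{lem:dp}, this takes polynomial time.

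Let $\cF$ be an optimal feasible clustering, and let $\cD\in\cL$ be as in Theorem~\ref{thm:list}. A pair counted by $\join(\cD,\cF)$ is either positive, and then counted by $\loss(\cD,\cF)$, or negative, and then an error of $\cF$. Since $\frac34+72\delta\leq1$, it follows that $\join(\cD,\cF)\leq2\cost(\cF)$. Lemma~\ref{lem:plan} yields
\begin{align*}
\cost(\cC)&\leq\cost(\cF)+2\loss(\cD,\cF)+\delta\spl(\cD,\cF)+2\delta\cost(\cF)\\
&\leq\Bigl(1+2\bigl(\tfrac34+72\delta\bigr)+2\delta\Bigr)\cost(\cF)
\leq\bigl(\tfrac52+\epsilon\bigr)\cost(\cF).
\end{align*}

If splitting preserves feasibility, let $\cF'$ be the clustering into the cells of $\cD$ and $\cF$. It is feasible, and $\cost(\cF')\leq\cost(\cF)+\loss(\cD,\cF)$. Moreover, $\loss(\cD,\cF')=\join(\cD,\cF')=0$ and $\spl(\cD,\cF')=\spl(\cD,\cF)$. Applying Lemma~\ref{lem:plan} to $\cF'$ gives
\[ \cost(\cC)\leq\cost(\cF)+\loss(\cD,\cF)+\delta\spl(\cD,\cF)\leq\bigl(\tfrac74+\epsilon\bigr)\cost(\cF).\qedhere \]
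\end{proof}

The list $\cL$ depends only on the labels and on $\epsilon$. It can therefore be computed once and reused for every $k$, every menu, and every size list. An unsatisfiable menu is detected by the dynamic program of Lemma~\ref{lem:dp}, since it admits no plan.

\begin{thebibliography}{99}
\bibitem{ACN} N.~Ailon, M.~Charikar, and A.~Newman, \emph{Aggregating inconsistent information: ranking and clustering}, J. ACM \textbf{55} (2008).
\bibitem{BBC} N.~Bansal, A.~Blum, and S.~Chawla, \emph{Correlation clustering}, Machine Learning \textbf{56} (2004).
\bibitem{CCL} N.~Cao, V.~Cohen-Addad, E.~Lee, S.~Li, A.~Newman, and L.~Vogl, \emph{Understanding the cluster LP for correlation clustering}, STOC, 2024.
\bibitem{CV} R.~Carr and S.~Vempala, \emph{Randomized metarounding}, Random Structures Algorithms \textbf{20} (2002).
\bibitem{CGW} M.~Charikar, V.~Guruswami, and A.~Wirth, \emph{Clustering with qualitative information}, J. Comput. System Sci. \textbf{71} (2005).
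\bibitem{CMSY} S.~Chawla, K.~Makarychev, T.~Schramm, and G.~Yaroslavtsev, \emph{Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs}, STOC, 2015.
\bibitem{CLN} V.~Cohen-Addad, E.~Lee, and A.~Newman, \emph{Correlation clustering with Sherali--Adams}, FOCS, 2022.
\bibitem{DKMRS} D.~Dellamonica, S.~Kalyanasundaram, D.~Martin, V.~R\"odl, and A.~Shapira, \emph{A deterministic algorithm for the Frieze--Kannan regularity lemma}, SIAM J. Discrete Math. \textbf{26} (2012).
\bibitem{DGRWW} M.~Derakhshan, A.~Ghasemi, R.~Rajaraman, O.~Wasim, and T.~Wilson, \emph{Competitive random-order correlation $k$-clustering}, arXiv:2609.35555, 2026.
\bibitem{FK} A.~Frieze and R.~Kannan, \emph{Quick approximation to matrices and applications}, Combinatorica \textbf{19} (1999).
\bibitem{GS} D.~Garc\'ia-Soriano and A.~Schohn, \emph{Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering}, arXiv:2607.27829, 2026.
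\bibitem{GG} I.~Giotis and V.~Guruswami, \emph{Correlation clustering with a fixed number of clusters}, Theory Comput. \textbf{2} (2006).
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric algorithms and combinatorial optimization}, Springer, 1988.
\bibitem{HS} D.~S. Hochbaum and D.~B. Shmoys, \emph{A polynomial approximation scheme for scheduling on uniform processors: using the dual approximation approach}, SIAM J. Comput. \textbf{17} (1988).
\bibitem{JDD} S.~Ji, Y.~Dong, D.~Du, D.~Wang, and D.~Xu, \emph{Approximation algorithms for the lower bounded correlation clustering problem}, J. Comb. Optim. \textbf{45} (2023).
\bibitem{KS} M.~Karpinski and W.~Schudy, \emph{Linear time approximation schemes for the Gale--Berlekamp game and related minimization problems}, STOC, 2009.
\bibitem{MCC} C.~Ma, G.~Chen, Y.~Chen, G.~Lin, J.~Ma, and L.~Wang, \emph{Improved approximation algorithms for capacitated cluster editing}, arXiv:2611.05916, 2026.
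\bibitem{PM} G.~J. Puleo and O.~Milenkovic, \emph{Correlation clustering with constrained cluster sizes and extended weights bounds}, SIAM J. Optim. \textbf{25} (2015).
\bibitem{SST} R.~Shamir, R.~Sharan, and D.~Tsur, \emph{Cluster graph modification problems}, Discrete Appl. Math. \textbf{144} (2004).
\bibitem{VZW} A.~van Zuylen and D.~P. Williamson, \emph{Deterministic pivoting algorithms for constrained ranking and clustering problems}, Math. Oper. Res. \textbf{34} (2009).
\end{thebibliography}
\end{document}
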